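# GENERALIZED SEMI-INFINITE OPTIMIZATION: ON SMOOTH SUBSTITUTIONS WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

For the generalized semi-infinite problem

$$\text{Min } f(x)\quad\text{subject to}\quad x\in\mathbb R^n,\quad h(x)=0,\quad g(x,y)\ge 0\ \ (y\in Y(x)\subset\mathbb R^q),$$

we ask when, locally, $Y(x)=\varphi(x,Z)$ with $Z$ fixed and compact and $\varphi$ continuously differentiable in $x$. Such a substitution turns the problem into an ordinary semi-infinite one. We prove a necessary and sufficient condition for locally bounded index sets that are convex in suitable local $C^1$-coordinates. This class contains all locally bounded convex index sets, with no constraint qualification. Whenever a substitution exists in this class, $Z$ can be taken to consist of finitely many cubes of dimension $n+q+1$, with $\varphi$ of class $C^1$ in all variables. For polynomial data the condition is decidable. Without the convexity assumption, the existence of a substitution is undecidable, already for polynomial data with $n=5$ and $q=13$.

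## 1. Introduction, a condition on jets

A semi-infinite problem is called *ordinary* if its inequality constraints are indexed by a fixed set, and *generalized* if the index set moves with the decision variable. We study

$$\mathcal P_{\mathcal{SI}}\qquad\begin{cases}\text{Minimize } f(x)\ \text{ on }\ \{x\in M[h]\mid g(x,y)\ge0\ \ (y\in Y(x))\},\quad\text{where}\\[1ex] M[h]:=\{x\in\mathbb R^n\mid h(x)=0\},\\[1ex] Y(x):=\{y\in\mathbb R^q\mid u(x,y)=0,\ v(x,y)\ge0\}.\end{cases}$$

All data are of class $C^1$, and $h,u,v$ are vector-valued. By a theorem of Whitney, every closed set is the zero set of a smooth function. So $M[h]$ and the graph of $Y$ may be arbitrary closed sets. We write $B(x,\delta)$ for an open Euclidean ball, $\|\cdot\|$ for the operator norm, and $\operatorname{ri}$ and $\operatorname{aff}$ for relative interior and affine hull.

Weber [17] proved that, under the linear independence constraint qualification (LICQ) for the sets $Y(x)$, this problem is equivalent to an ordinary one with $C^1$-data and cubes as index sets. His tool is a change of variables $y=\varphi(x,z)$ that does not depend on $g$. Such changes carry optimality conditions over to the generalized problem, and they underlie discretization methods [13, 15].

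Under the weaker Mangasarian–Fromovitz constraint qualification (MFCQ), the feasible set can have re-entrant corners [14], and the change of variables need not exist. On the other hand, $Y(x)=[-|x|,|x|]$ violates MFCQ at $x=0$ but equals $\{xz\mid |z|\le1\}$. So neither qualification tells us exactly when the reduction is possible.

The same question arises in control theory, where one wants to write a differential inclusion $\dot x\in Y(x)$ as a control system $\dot x=\varphi(x,z)$. Lipschitz maps with compact convex values have Lipschitz parametrizations (see [11]). For $C^1$-parametrizations, Cannarsa and Wolenski [2] gave a necessary condition and showed that it can fail. We know of no published characterization.

This paper gives one for index sets that are convex in local coordinates (Theorem 2.9). In particular it covers all maps with nonempty compact convex values (Corollary 2.10). We then show that no decidable characterization exists if the convexity assumption is dropped (Theorem 3.2).

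The closest earlier work concerns Whitney's extension problem. Glaeser [6] and Fefferman [3] treated that problem by repeatedly refining sets of candidate derivatives. Finiteness principles for selections of convex sets are due to Fefferman, Israel and Luli [4] and to Fefferman and Shvartsman [5]. Jiang, Luli and O'Neill [8] proved that Glaeser refinements of convex bundles stabilize, and they characterized the existence of *one* $C^m$-selection.

Our Lemma 2.3 and Proposition 2.7 are first order versions of the results of [8]. We prove them from [5] in the form we need. A substitution requires more, namely a *compact family* of selections passing through *every* point. The criterion for this, the reduction to cubes, and the undecidability theorem are the contributions of this paper.

Fix a point $\hat x\in M[h]$.

**Definition 1.1.** A *substitution* for $Y$ at $\hat x$ consists of an open neighborhood $\mathcal U$ of $\hat x$, a compact metric space $Z$ and a map $\varphi:\mathcal U\times Z\to\mathbb R^q$ such that $\varphi$ and $D_x\varphi$ are continuous on $\mathcal U\times Z$ and

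$$Y(x)=\varphi(x,Z)\qquad(x\in\mathcal U\cap M[h]).$$

**Assumption A (Boundedness, locally).** *The set $Y(\hat x)$ is nonempty, and the sets $Y(x)$, for $x\in M[h]$ near $\hat x$, lie in a common bounded set.*

**Assumption K (Convexity in local coordinates).** *For every $\hat y\in Y(\hat x)$ there is a $C^1$-diffeomorphism $\Psi(x,y)=(x,\Phi(x,y))$ from an open neighborhood $\mathcal W$ of $(\hat x,\hat y)$ onto a product $\mathcal V\times\mathcal B$, where $\mathcal B$ is an open ball centered at $\Phi(\hat x,\hat y)$, such that*

$$\{\Phi(x,y)\mid (x,y)\in\mathcal W,\ y\in Y(x)\}\tag{1.1}$$

*is convex, possibly empty, for every $x\in\mathcal V\cap M[h]$.*

**Remark.** Assumption K holds in each of the following cases.

(a) All sets $Y(x)$ are convex. Their dimension may vary with $x$.

(b) Near each $(\hat x,\hat y)$ we have $Y(x)=\{y\mid G(x,y)\in C(x)\}$, where $G$ is $C^1$, $D_yG$ is surjective and the sets $C(x)$ are convex. We obtain $\Phi$ by adding linear forms to $G$. This includes LICQ, with the coordinates of [17].

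(c) The functions $u,v$ are $C^2$ and MFCQ holds on $Y(\hat x)$. Take local coordinates $(u,y',t)$, with $t$ running along a Mangasarian–Fromovitz vector. On $u=0$ the active inequalities read $t\ge\psi_\ell(x,y')$ with $\psi_\ell\in C^2$. They become convex when $t+\mu|y'|^2$, with $\mu$ large, is used as the last coordinate.

Our criterion is stated in the original coordinates.

**Definition 1.2.** A *jet* is a triple $(x,y,A)\in\mathbb R^n\times\mathbb R^q\times\mathbb R^{q\times n}$. Put $N:=2^q$. A jet $(x_0,y_0,A)$ is *$(\varepsilon,\delta)$-supported* by a set $H$ of jets if, for all $x_1,\dots,x_N\in B(x_0,\delta)$, there are jets $(x_i,y_i,A_i)\in H$ with

$$\|A_i-A\|\le\varepsilon\quad(1\le i\le N),\qquad |y_i-y_j-A(x_i-x_j)|\le\varepsilon|x_i-x_j|\quad(0\le i,j\le N).\tag{1.2}$$

The *refinement* $H'$ consists of those jets of $H$ which, for every $\varepsilon>0$, are $(\varepsilon,\delta)$-supported by $H$ for some $\delta>0$. With $d_0:=q(n+1)$, we put

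$$H_0:=\{(x,y,A)\mid y\in Y(x)\ \text{ or }\ x\notin M[h]\},\qquad H_{l+1}:=H_l',\qquad H_*:=H_{3d_0+3}.$$

**Condition J (Uniform support).** *There are a neighborhood $\mathcal U$ of $\hat x$ and a bounded family of matrices $A_{x,y}$ $(x\in\mathcal U\cap M[h],\ y\in Y(x))$ with the following property. For every $\varepsilon>0$ there is a $\delta>0$ such that all jets $(x,y,A_{x,y})$ are $(\varepsilon,\delta)$-supported by $H_*$.*

This condition quantifies over a family of matrices. The following weaker form quantifies only over finitely many real numbers.

**Condition J$_{\rm fin}$ (Uniform support, finite form).** *There are a ball $\mathcal U$ around $\hat x$ and a number $L$ such that*

$$\forall\varepsilon_0>0\ \exists\delta_0>0\ \cdots\ \forall\varepsilon_{nq}>0\ \exists\delta_{nq}>0\quad\forall x\in\mathcal U\cap M[h]\quad\forall y\in Y(x)\quad\exists A:$$

*$\|A\|\le L$, and $(x,y,A)$ is $(\varepsilon_i,\delta_i)$-supported by $H_*$ for $i=0,\dots,nq$.*

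The refinements cannot be omitted, as the next example shows. It will be continued in Section 3.

**Example 1.3.** Let $x=(t,\sigma)\in\mathbb R\times\mathbb C=M[h]$, $y=(\zeta,\tau)\in\mathbb C\times\mathbb R$ and $t_\pm:=\max(\pm t,0)$. With $\eta_\pm:=t_\pm^2$, define $Y(x)$ by

$$|\zeta|\le|\sigma|,\qquad \tau=\eta_+\operatorname{Re}(\zeta\sigma/\bar\sigma)+\eta_-\operatorname{Re}(\zeta\bar\sigma/\sigma),\tag{1.3}$$

where $\tau=0$ if $\sigma=0$. Each $Y(x)$ is an elliptical disc or a point, hence convex.

Condition J holds at $0$ if $H_*$ is replaced by $H_0$. Indeed, each point of the graph with $t\ge0$ lies on a selection

$$\zeta=\kappa\bar\sigma,\qquad\tau=t_+^2\operatorname{Re}(\kappa\sigma)+t_-^2\operatorname{Re}(\kappa\bar\sigma^2/\sigma),\qquad|\kappa|\le1.$$

Within distance $\delta$ of that point, the last term has Lipschitz constant $O(\delta)$, and the other terms have Lipschitz derivatives. For $t\le0$, use $\zeta=\kappa\sigma$.

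Nevertheless there is no substitution at $0$. Suppose that there is one, and expand its first component as $\zeta=a\sigma+b\bar\sigma+o(|\sigma|)$. The coefficients $a,b$ are continuous in $(t,z)$, and

$$\tau=\eta_+\operatorname{Re}(a\sigma^2/\bar\sigma+b\sigma)+\eta_-\operatorname{Re}(a\bar\sigma+b\bar\sigma^2/\sigma)+o(|\sigma|).$$

The function $\sigma\mapsto\operatorname{Re}(a\sigma^2/\bar\sigma)$ is real-linear only for $a=0$. Since $\tau$ is differentiable and $\eta_+\eta_-=0$, we get

$$\eta_+a=0,\qquad\eta_-b=0.\tag{1.4}$$

By continuity, $a=b=0$ at $t=0$, for every $z$. Now take indices $z$ representing the points with $t=0$ and $\zeta=\sigma>0$, and let $\sigma\downarrow0$. At a cluster point of these indices we have $a+b=1$, by continuity of $D_x\varphi$. This is a contradiction.

## 2. Smooth selections, an equivalent ordinary model

We first treat convex sets and afterwards return to $Y$ through the coordinates of Assumption K. The result of these preparations is Theorem 2.9, which can be read independently of them.

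Up to Proposition 2.8, let $C(x)\subset\mathbb R^q$ $(x\in\mathbb R^n)$ be closed convex sets, possibly empty, with arbitrary dependence on $x$. The sets $H_l$ are now the refinements of $H_0:=\{(x,y,A)\mid y\in C(x)\}$. We write $H(x)\subset\mathbb R^{d_0}$ for the fibre of $H$ over $x$, and put $\dim\emptyset:=-1$.

Call $H$ *self-supporting* if $H'=H$. Refinement preserves inclusions, so a union of self-supporting sets is self-supporting. Hence $H_0$ has a largest self-supporting subset $\mathcal H$, and $\mathcal H\subset H_l$ for all $l$.

Let $\theta_k$ be finitely many nonnegative $C^1$-functions near $x$ with sum $1$. The *blend* at $x$ of pairs $(y^k,A^k)$ is

$$\Big(\sum_k\theta_k(x)y^k,\ \ \sum_k\theta_k(x)A^k+\sum_ky^kD\theta_k(x)\Big).$$

**Lemma 2.1.** *Each fibre $H_l(x)$ is closed under blending. In particular it is convex.*

**Proof.** This is clear for $l=0$. Assume it for $l$, and let $(y_0,A)$ be the blend at $x_0$ of pairs $(y^k_0,A^k)\in H_{l+1}(x_0)$.

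Given $\varepsilon$, take $\delta$ small and $x_1,\dots,x_N\in B(x_0,\delta)$. For each $k$ choose jets $(x_i,y_i^k,A_i^k)\in H_l$ as in (1.2). Blend them at $x_i$ with the same functions $\theta_k$ to get $(y_i,A_i)\in H_l(x_i)$. Then

$$y_i-y_j=\sum_k\theta_k(x_i)(y^k_i-y^k_j)+\sum_k\big(\theta_k(x_i)-\theta_k(x_j)\big)y_j^k .$$

As $\delta\to0$ we have $y_j^k\to y_0^k$, and $D\theta_k$ is continuous. So (1.2) holds with $2\varepsilon$ for small $\delta$. ∎

**Lemma 2.2.** *Let $P\in\operatorname{ri}H_{l+1}(\bar x)$ and $d=\dim H_{l+1}(\bar x)$. There are open neighborhoods $U$ of $\bar x$ and $O$ of $P$ such that, for $x\in U$, we have $\dim H_l(x)\ge d$ and*

$$\dim H_l(x)=d\quad\Longrightarrow\quad O\cap\operatorname{aff}H_l(x)\subset\operatorname{ri}H_l(x).$$

**Proof.** Choose a $d$-simplex in $H_{l+1}(\bar x)$ with $P$ in its relative interior. By (1.2), for $x$ near $\bar x$ the set $H_l(x)$ contains points as close as we wish to its vertices. These points are affinely independent. Every point of their affine hull in a sufficiently small fixed ball around $P$ has positive barycentric coordinates. ∎

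**Lemma 2.3.** *We have $H_{3d_0+3}=\mathcal H$.*

**Proof.** We show by induction on $k=0,\dots,d_0+1$ that

$$\dim H_{3k}(x)>d_0-k\quad\Longrightarrow\quad H_{3k}(x)=\mathcal H(x).$$

For $k=0$ there is nothing to prove, and $k=d_0+1$ gives the lemma. Assume the claim for some $k\le d_0$, and put $l=3k$, $d=d_0-k$. We first show

$$\dim H_{l+2}(\bar x)\ge d\quad\Longrightarrow\quad\operatorname{ri}H_{l+2}(\bar x)\subset\mathcal H(\bar x).\tag{2.1}$$

By the induction hypothesis we may assume that the dimension equals $d$. Take $P\in\operatorname{ri}H_{l+2}(\bar x)$ and choose $U,O$ by Lemma 2.2, applied to $H_{l+1}$. For $x\in U$ there are two cases.

- If $\dim H_l(x)>d$, then $H_l(x)=\mathcal H(x)=H_{l+1}(x)$.
- Otherwise $H_l(x)$ and $H_{l+1}(x)$ both have dimension $d$. They then have the same affine hull, so $O\cap H_l(x)\subset H_{l+1}(x)$.

Thus $H_l$ and $H_{l+1}$ agree on the open set $U\times O$. For small $\varepsilon,\delta$, supporting jets are close to the jet they support. Hence $H_l\cap(U\times O)$ is self-supporting, and (2.1) follows.

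Now let $\dim H_{l+3}(\bar x)\ge d$ and $P\in H_{l+3}(\bar x)$. By Lemma 2.2 and (2.1), $\mathcal H(x)$ is dense in $H_{l+2}(x)$ for all $x$ near $\bar x$. In (1.2) we may therefore move the jets over the points $x_i\ne\bar x$ into $\mathcal H$, at the cost of doubling $\varepsilon$. We use the same jet at repeated points, and $P$ itself over $\bar x$. Consequently $\mathcal H\cup\{(\bar x,P)\}$ is self-supporting, so $P\in\mathcal H(\bar x)$. ∎

We shall use the following case of the main theorem of Fefferman and Shvartsman [5].

**Finiteness principle.** *There is a constant $\gamma=\gamma(q)\ge1$ with the following property. Let $G$ assign a nonempty compact convex subset of $\mathbb R^q$ to each point of a metric space. If every restriction of $G$ to at most $2^q$ points has an $\varepsilon$-Lipschitz selection, then $G$ has a $\gamma\varepsilon$-Lipschitz selection.*

The fibres $\mathcal H(x)$ need not be closed. Their closures $\overline{\mathcal H(x)}$ are also closed under blending.

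An *$\varepsilon$-selection* on an open set $V$ is a pair $(s,A)$, with $s:V\to\mathbb R^q$ locally Lipschitz and $A:V\to\mathbb R^{q\times n}$ continuous, such that:

- $\|Ds-A\|\le\varepsilon$ almost everywhere;
- every $x\in V$ has an *accompanying jet* $(s(x),\tilde A(x))\in\overline{\mathcal H(x)}$ with $\|\tilde A(x)-A(x)\|\le\varepsilon$.

In particular $s(x)\in C(x)$. No regularity of $\tilde A$ is required.

**Lemma 2.4.** *If $(x_0,y_0,A_0)$ is $(\varepsilon,\delta)$-supported by $\mathcal H$, there is a $\gamma\varepsilon$-selection $(s,A_0)$ on $B(x_0,\delta)$ with $s(x_0)=y_0$.*

**Proof.** Put $\pi(x):=y_0+A_0(x-x_0)$, and let $G(x)$ be the closure of

$$\{y-\pi(x)\mid (y,A)\in\mathcal H(x),\ \|A-A_0\|\le\varepsilon,\ |y-\pi(x)|\le\varepsilon|x-x_0|\}.$$

These sets are compact and convex. By (1.2) they satisfy the hypothesis of the finiteness principle on $B(x_0,\delta)$. Add $\pi$ to the resulting selection. Accompanying jets exist because the matrices $A$ above are bounded. ∎

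Next we move the accompanying jets into $\mathcal H$ itself, by an averaging device that goes back to Michael [10].

**Lemma 2.5.** *Let $(s,A)$ be an $\varepsilon$-selection on $V$ with $P_0:=(s(x_0),A(x_0))\in\mathcal H(x_0)$. Then there is a $2\varepsilon$-selection $(s^*,A)$ on $V$ whose accompanying jets all lie in $\mathcal H$, the one at $x_0$ being $P_0$.*

**Proof.** For $\bar x\in V\setminus\{x_0\}$, choose a point of $\operatorname{ri}\mathcal H(\bar x)$ and apply Lemma 2.4 to it with a small tolerance. We obtain a Lipschitz map with bounded accompanying jets on a ball around $\bar x$ whose closure lies in $V\setminus\{x_0\}$. By Lemmas 2.2 and 2.3, we can arrange that these jets lie in $\operatorname{ri}\mathcal H(x)$ whenever $\dim\mathcal H(x)=\dim\mathcal H(\bar x)$.

Apply Lindelöf's theorem to each of the finitely many sets on which this dimension is constant. We get countably many balls $W_k$, with maps $s_k$ and accompanying jets $(s_k,\tilde A_k)$. Each $x\in V\setminus\{x_0\}$ lies in some $W_k$ for which $(s_k(x),\tilde A_k(x))\in\operatorname{ri}\mathcal H(x)$.

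Choose $C^1$-functions $\theta_k\ge0$ that are positive exactly on $W_k$, and put

$$s^*:=s+\sum_k\theta_k(s_k-s),\qquad \tilde A^*:=\tilde A+\sum_k\theta_k(\tilde A_k-\tilde A)+\sum_k(s_k-s)D\theta_k .$$

We take the $C^1$-norms of the $\theta_k$ so small that these series converge absolutely, $\sum\theta_k\le\frac12$, $s^*-s$ is $\varepsilon$-Lipschitz and $\|\tilde A^*-\tilde A\|\le\varepsilon$.

Fix $x\neq x_0$, take $k$ as above and put $\lambda:=\theta_k(x)/2>0$. Then

$$(s^*(x),\tilde A^*(x))=\lambda\,(s_k(x),\tilde A_k(x))+(1-\lambda)Q.$$

Here $Q$ is obtained by replacing the weight $\theta_k$ by $\theta_k-\lambda$ and dividing all weights, including $1-\sum\theta_j$, by $1-\lambda$. These weights are nonnegative near $x$. So $Q$ is a limit of blends and lies in $\overline{\mathcal H(x)}$. It follows that $(s^*(x),\tilde A^*(x))\in\operatorname{ri}\mathcal H(x)$. At $x_0$ we have $s^*=s$ and use the jet $P_0$. ∎

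The radius on which a jet is supported may depend very irregularly on the jet. The next lemma lets us patch local selections in spite of this.

**Lemma 2.6.** *Let $V\subset\mathbb R^n$ be open, $x_0\in V$, and let $r:V\to(0,\infty)$ be any function with $B(x,r(x))\subset V$. There are a locally finite $C^1$-partition of unity $(\theta_i)$ on $V$ and tags $x_i\in V$ such that $\operatorname{supp}\theta_i\subset B(x_i,r(x_i))$ and*

$$\sum_i|D\theta_i(x)|\,|x-x_i|\le c\qquad(x\in V),\tag{2.2}$$

*where $c$ depends only on $n$. Near $x_0$, only functions with tag $x_0$ occur.*

**Proof.** Put $R_j:=r(x_0)/(j+1)$, $T_0:=\{x_0\}$, and $T_j:=\{x\mid r(x)\ge R_j\}$ for $j\ge1$. These sets increase and exhaust $V$.

Choose a decreasing sequence $\rho_j>0$ and functions $\kappa_j:(0,\infty)\to[0,1]$ such that $\kappa_j=1$ on $(0,4\rho_j]$, $\kappa_j=0$ on $[R_j/6,\infty)$, and $\kappa_j$ oscillates by at most $2^{-j}$ on every interval $[t,3t]$. For small $\rho_j$, linear interpolation in $\log t$ achieves this. The functions

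$$\Delta_j(x):=\rho_j+\operatorname{dist}(x,T_j)$$

are positive and $1$-Lipschitz, and they decrease with $j$.

Take a standard Whitney partition of unity $(\psi_{jk})_k$ on $\mathbb R^n$ at the scale $\Delta_j$, so that

$$\operatorname{supp}\psi_{jk}\subset B\big(w_{jk},\tfrac12\Delta_j(w_{jk})\big),\qquad\sum_k|D\psi_{jk}|\le c/\Delta_j .$$

Choose tags $x_{jk}\in T_j$ with $|x_{jk}-w_{jk}|\le\Delta_j(w_{jk})$. On $\operatorname{supp}\psi_{jk}$ we have

$$\tfrac23\Delta_j(x)\le\Delta_j(w_{jk})\le2\Delta_j(x),\qquad|x-x_{jk}|\le3\Delta_j(x).$$

Hence $\chi_j:=\sum_k\kappa_j(\Delta_j(w_{jk}))\psi_{jk}$ equals $1$ near $T_j$, is supported in $\{\Delta_j\le R_j/4\}$, and satisfies $\Delta_j|D\chi_j|\le c2^{-j}$. Put

$$\lambda_j:=\chi_j\prod_{i<j}(1-\chi_i),\qquad\theta_{jk}:=\lambda_j\psi_{jk}.$$

This is a locally finite partition of unity on $V$ with the required supports. Near $x_0$ only $j=0$ occurs.

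Regard the $\lambda_j$ as functions of the $\chi_i$. Then $\sum_{j\ge i}|\partial\lambda_j/\partial\chi_i|\le2$. Since $\Delta_j\le\Delta_i$ for $j\ge i$, we obtain

$$\sum_j\Delta_j|D\lambda_j|\le2\sum_i\Delta_i|D\chi_i|\le4c .$$

So the sum in (2.2) is at most $3\sum_j(\Delta_j|D\lambda_j|+c\lambda_j)\le15c$. ∎

**Proposition 2.7.** *Let $(x_0,y_0,A_0)\in\mathcal H$ be $(\varepsilon,\delta)$-supported by $\mathcal H$. Then $C$ has a $C^1$-selection $s$ on $B(x_0,\delta)$ with $s(x_0)=y_0$ and $\|Ds-A_0\|\le c\varepsilon$, where $c$ depends only on $n$ and $q$.*

**Proof.** Let $(s,A)$ be an $\eta$-selection on $V:=B(x_0,\delta)$ with $(s,A)(x_0)=(y_0,A_0)$. We construct an $\eta/2$-selection $(s',A')$ with the same value at $x_0$ and with $\|A'-A\|\le c\eta$.

Take $s^*$ and its accompanying jets $(s^*(x),\tilde A^*(x))\in\mathcal H(x)$ from Lemma 2.5. Since $\mathcal H$ is self-supporting, Lemma 2.4 gives, for each $x\in V$, an $\eta/2$-selection $(s_x,\tilde A^*(x))$ on a ball $B(x,r(x))\subset V$ with $s_x(x)=s^*(x)$. Shrink the ball so that $\|A-A(x)\|\le\eta$ on it. Then $s_x-s^*$ is $6\eta$-Lipschitz there.

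With the partition of Lemma 2.6, put

$$s':=\sum_i\theta_is_{x_i},\qquad A':=\sum_i\theta_i\tilde A^*(x_i)+\sum_is_{x_i}D\theta_i .$$

The map $A'$ is continuous, and $\|Ds'-A'\|\le\eta/2$ almost everywhere. Blending the accompanying jets of the $s_{x_i}$ gives accompanying jets within $\eta/2$ of $A'$. The value at $x_0$ is unchanged. Since $\sum D\theta_i=0$, we may replace $s_{x_i}$ by $s_{x_i}-s^*$ in the last sum. Hence

$$\|A'(x)-A(x)\|\le3\eta+6\eta\sum_i|D\theta_i(x)|\,|x-x_i|\le c\eta .$$

Start with Lemma 2.4 and repeat this step. The matrix fields converge uniformly to a continuous field within $c\varepsilon$ of $A_0$. The derivatives of the selections converge to the same field in $L^\infty$. So the selections converge uniformly to a $C^1$-map with this derivative. Its values lie in the closed sets $C(x)$. ∎

We now assemble individual selections into finite-dimensional families. The arrangement of nested cubes is borrowed from Kaufman [9]. Put

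$$m:=n+q+1.$$

**Proposition 2.8.** *Let $E$ be a bounded set of jets $e=(x_e,y_e,A_e)$ with $\|A_e\|\le L$, and let $\omega$ be nondecreasing with $\omega(0+)=0$. Suppose there is $\bar\rho>0$ such that, for all $e\in E$ and $0<\rho\le\bar\rho$, the map $C$ has a $C^1$-selection $s$ on $B(x_e,\rho)$ with $s(x_e)=y_e$ and $\|Ds-A_e\|\le\omega(\rho)$.*

*Then there are arbitrarily small $\rho>0$ for which one can find finitely many $C^1$-maps $\varphi_i:B(\hat x,\rho/2)\times\mathbb R^m\to\mathbb R^q$ such that:*

*(i) $\varphi_i(x,z)$ lies in $C(x)$ and within distance $(L+\omega(\rho))\rho$ of the convex hull of the $y_e$;*

*(ii) if $e\in E$ and $x_e\in B(\hat x,\rho/2)$, then $y_e=\varphi_i(x_e,z)$ for some $i$ and some $z\in[0,1]^m$.*

**Proof.** Since $m>n+q$, there is a positive multiple $a$ of $3$ with

$$(a/3)^m\ge(2a)^{n+q}\,2^{nq}.\tag{2.3}$$

Put $\rho_j:=a^{-j}$. Fix a large $j_0$, let $\rho:=\rho_{j_0}$, and discard all $e$ with $x_e\notin B(\hat x,\rho/2)$. Below, $c$ denotes constants depending only on $n,q,L$.

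For $j\ge j_0$, divide $E$ into *cells of level $j$*. Two jets belong to the same cell if their points $(x_e,y_e)$ lie in the same half-open grid cube of side $(2a)^{-j}$ and their matrices lie in the same half-open grid cube of side $2^{-j}$. These partitions are nested. By (2.3), a cell has at most $(a/3)^m$ children. There are finitely many cells of level $j_0$, and we construct one map for each. Fix one, called the root.

For each cell $\alpha$ of level $j$ in the root, choose a member $(x_\alpha,y_\alpha,A_\alpha)$ and a selection $s_\alpha$ on $B(x_\alpha,\rho_j)$ as in the hypothesis. Let $\alpha^-$ denote the parent of $\alpha$. For large $j_0$,

$$B(x_\alpha,\rho_j)\subset B(x_{\alpha^-},\rho_{j-1}/2),\qquad|s_{\alpha^-}(x_\alpha)-y_\alpha|\le c2^{-j}\rho_j .$$

Therefore, with $\eta_j:=2\omega(\rho_{j-1})+c2^{-j}\downarrow0$, we have on $B(x_\alpha,\rho_j)$

$$\|Ds_\alpha-Ds_{\alpha^-}\|\le\eta_j,\qquad|s_\alpha-s_{\alpha^-}|\le\eta_j\rho_j .\tag{2.4}$$

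Assign the cube $[0,1]^m$ to the root. Given the cube $Q_\alpha$ of a cell, divide it into $(a/3)^m$ equal boxes and give each child a box of its own. The cube of the child is the concentric closed cube whose side is one third of the side of that box. At level $j$ the cubes have side $a^{j_0-j}\ge\rho_j$.

For $j>j_0$, choose smooth functions $w_\alpha(x,z)\in[0,1]$ such that:

- $w_\alpha=1$ on $B(x_\alpha,\rho_j/2)\times Q_\alpha$;
- $w_\alpha$ is supported in the product of $B(x_\alpha,\rho_j)$ with the interior of the box of $\alpha$;
- $|Dw_\alpha|\le c/\rho_j$.

The supports are disjoint within each level and nested from level to level. Define

$$\varphi^{j_0}(x,z):=s_{\rm root}(x),\qquad\varphi^j:=\varphi^{j-1}+\sum_{\alpha\text{ of level }j}w_\alpha\,(s_\alpha-s_{\alpha^-}).$$

By induction, near $\operatorname{supp}w_\alpha$ we have

$$\varphi^j=(1-w_\alpha)s_{\alpha^-}+w_\alpha s_\alpha .$$

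So each $\varphi^j$ has property (i). By (2.4), the maps $\varphi^j$ converge uniformly, and their derivatives with respect to $(x,z)$ satisfy

$$\|D\varphi^j-(A_\alpha,0)\|\le c\eta_j\quad\text{on }\operatorname{supp}w_\alpha.\tag{2.5}$$

Let $k>j>j_0$. Outside the supports of level $j+1$ we have $D\varphi^k=D\varphi^j$. At any other point, let $\beta$ be the deepest cell of level at most $k$ whose support contains the point, and let $\alpha$ be its ancestor of level $j$. Since $\|A_\beta-A_\alpha\|\le c2^{-j}$, applying (2.5) to $\alpha$ and $\beta$ gives $\|D\varphi^k-D\varphi^j\|\le c\eta_j$. Hence the limit $\varphi$ is $C^1$, and it satisfies (i).

Finally, let $e$ belong to the root, let $\alpha_j$ be its cell of level $j$, and let $z$ be the common point of the cubes $Q_{\alpha_j}$. Then $\varphi^j(x_e,z)=s_{\alpha_j}(x_e)\to y_e$, which proves (ii). ∎

We return to $Y$, with $H_l$ and $H_*$ as in Definition 1.2.

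**Theorem 2.9 (Theorem on the existence of a substitution).** *Let Assumptions A and K hold at $\hat x\in M[h]$, and let $m=n+q+1$. The following are equivalent.*

*(a) $Y$ has a substitution at $\hat x$.*

*(b) Condition J holds.*

*(c) Condition J$_{\rm fin}$ holds.*

*(d) There are an open neighborhood $\mathcal U$ of $\hat x$ and finitely many $C^1$-maps $\varphi_i:\mathcal U\times\mathbb R^m\to\mathbb R^q$ with*

$$Y(x)=\bigcup_i\varphi_i(x,[0,1]^m)=\bigcup_i\varphi_i(x,\mathbb R^m)\qquad(x\in\mathcal U\cap M[h]).$$

*In this case, for all $f$ and $g$, the problem $\mathcal P_{\mathcal{SI}}$ coincides in $\mathcal U$ with the following ordinary problem with $C^1$-data:*

$$\text{Minimize } f(x)\ \text{ on }\ \{x\in M[h]\mid g(x,\varphi_i(x,z))\ge0\ \text{ for all } i \text{ and all } z\in[0,1]^m\}.\tag{2.6}$$

*The implications (d) ⇒ (a) ⇒ (b) ⇒ (c) do not need Assumption K.*

**Proof.** For (d) ⇒ (a), let $Z$ be a disjoint union of cubes. Under (a), the jets $(x,\varphi(x,z),D_x\varphi(x,z))$ form a self-supporting subset of $H_0$, so they lie in $H_*$. On the product of $Z$ with a closed ball around $\hat x$, the map $D_x\varphi$ is bounded and uniformly continuous. This gives (b). The implication (b) ⇒ (c) and the assertion about (2.6) are immediate. It remains to derive (d) from (c).

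*Step 1: one sequence of radii.* In Condition J$_{\rm fin}$, fix each $\delta_i$ as a function of $\varepsilon_0,\dots,\varepsilon_i$. For an integer $k\ge0$, there are only finitely many sequences $0\le k_0<\dots<k_i=k$ with $i\le nq$. Let $\delta^k$ be the least of the corresponding numbers $\delta_i(2^{-k_0},\dots,2^{-k_i})$.

Then, for any $nq+1$ values of $k$ and any $(x,y)$ as in the condition, there is a single $A$ with $\|A\|\le L$ such that $(x,y,A)$ is $(2^{-k},\delta^k)$-supported by $H_*$ for all these $k$.

*Step 2: change of coordinates.* Take a chart $\Psi$ from Assumption K. Let $C(x)$ be the closure of the set (1.1) for $x\in\mathcal V\cap M[h]$, and let $C(x):=\mathbb R^q$ otherwise. The chart acts on jets by

$$(x,y,A)\longmapsto\big(x,\ \Phi(x,y),\ D_x\Phi(x,y)+D_y\Phi(x,y)A\big).$$

Let $(x,y)$ range over a compact subset of $\mathcal W$, with $\|A\|\le L$ and $\varepsilon\le1$. The supporting points in (1.2) lie within $(L+2)\delta$ of $(x,y)$, and $D\Phi$ is uniformly continuous near the compact set. Hence there are $c$ and $\bar\delta(\varepsilon)>0$ such that $(\varepsilon,\delta)$-support passes to $(c\varepsilon,\delta)$-support whenever $\delta\le\bar\delta(\varepsilon)$. The same holds for $\Psi^{-1}$.

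By induction on $l$, the chart therefore maps the part of $H_l$ over $\mathcal W$ onto the part over $\mathcal V\times\mathcal B$ of the $l$-th refinement belonging to $C$. By Lemma 2.3, $H_*$ corresponds to the set $\mathcal H$ belonging to $C$.

*Step 3: one matrix for all radii.* Let $\mathcal B'$ be the concentric ball with half the radius of $\mathcal B$. Consider the points $e=(x,y)$ with $y\in C(x)\cap\mathcal B'$ and with $x\in M[h]$ in a small closed ball around $\hat x$.

By Steps 1 and 2, after enlarging $L$ and decreasing the $\delta^k$ independently of $e$, any $nq+1$ of the sets

$$\mathcal A_k(e):=\{A\mid\|A\|\le L,\ (e,A)\text{ is }(c2^{-k},\delta^k)\text{-supported by }\mathcal H\}$$

have a common point. These sets are convex, because the fibres of $\mathcal H$ are convex and the inequalities (1.2) can be averaged. Helly's theorem in $\mathbb R^{nq}$ gives a matrix $A_e$ in all their closures.

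The jet $(e,A_e)$ is then $(2c2^{-k},\delta^k)$-supported by $\mathcal H$ for every $k$. Adding it to $\mathcal H$ gives a self-supporting set, so it belongs to $\mathcal H$.

*Step 4: the maps.* By Proposition 2.7, the jets $(e,A_e)$ satisfy the hypothesis of Proposition 2.8. For small $\rho$ the resulting maps take their values in $\mathcal B$, so we can transform them back by $\Psi^{-1}$. Over $M[h]$ their values then lie in $Y(x)$, since the sets (1.1) are relatively closed in $\mathcal B$.

Finitely many of the open sets $\Psi^{-1}(\mathcal V\times\mathcal B')$ cover $\{\hat x\}\times Y(\hat x)$. By Assumption A and closedness of the graph, they also cover $\{x\}\times Y(x)$ for all $x\in M[h]$ near $\hat x$. Collecting the maps from these charts gives (d). ∎

For convex values the result is global, and one cube suffices.

**Corollary 2.10 (Theorem on the parametrization of convex-valued maps).** *Let $M[h]=\mathbb R^n$, and let all sets $Y(x)$ be nonempty, compact and convex. The following are equivalent.*

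*(a) $Y(x)=\varphi(x,Z)$ on $\mathbb R^n$, with $Z$ a compact metric space and $\varphi$, $D_x\varphi$ continuous.*

*(b) $Y$ is locally bounded, has a closed graph and satisfies Condition J$_{\rm fin}$ at every point.*

*(c) $Y(x)=\varphi(x,[0,1]^{n+q+1})$ on $\mathbb R^n$, with $\varphi$ of class $C^1$ in $(x,z)$.*

**Proof.** Only (b) ⇒ (c) needs an argument. Theorem 2.9 provides countably many local maps $\varphi_i$ and smooth cutoffs $\chi_i(x)\in[0,1]$, with locally finite supports inside the domains of the $\varphi_i$. We can arrange that each $Y(x)$ is covered by those $\varphi_i$ for which $\chi_i(x)=1$.

After affine changes of $z$, their index cubes lie in $[0,1]^m$ and have smooth cutoffs $\beta_i(z)\in[0,1]$ with pairwise disjoint supports, where $\beta_i=1$ on the $i$-th cube. A partition of unity gives a global $C^1$-selection $s_0$ of $Y$. By convexity,

$$\varphi:=s_0+\sum_i\beta_i\chi_i\,(\varphi_i-s_0)$$

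has the required properties. ∎

**Remark.** Under the assumptions of Theorem 2.9 and Condition J, the first order theory of ordinary problems [7] applies to (2.6). The gradients of its active constraints at $\hat x$ belong to

$$\mathcal G:=\{D_xg(\hat x,y)+D_yg(\hat x,y)A\mid(\hat x,y,A)\in H_*,\ g(\hat x,y)=0\}.$$

Suppose that $\hat x$ is a local minimum, that $Dh(\hat x)$ is surjective, and that some vector in its kernel makes all members of $\mathcal G$ positive. Then $Df(\hat x)$ is a linear combination of the rows of $Dh(\hat x)$ plus a nonnegative combination of finitely many members of $\mathcal G$. Thus the matrices $A$ take the place of the derivatives of the implicit functions in [17, (2.9)].

## 3. Decidability, the role of convexity

In this section $h,u,v$ are polynomials with rational coefficients, and $\hat x$ is rational. Descriptions of the semialgebraic sets $H_l$ can be computed from Definition 1.2. So Condition J$_{\rm fin}$ is a computable first order sentence about the ordered field $\mathbb R$. Such sentences are decidable by Tarski's theorem [16], and we obtain:

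**Corollary 3.1.** *There is an algorithm which, for polynomial data satisfying Assumptions A and K, decides whether $Y$ has a substitution at $\hat x$.*

To see what happens without Assumption K, we continue Example 1.3 and let $\eta_\pm$ depend on further index variables. We shall encode the contractibility of a loop, a classical source of undecidability in topology (see [1] for related problems).

By the Novikov–Boone theorem [12, Chapter 12], there is a finitely presented group with unsolvable word problem. Embed a presentation complex of this group in the open unit ball of $\mathbb R^5$ and take a smooth regular neighborhood. Approximating its defining function in the $C^1$-norm gives a rational polynomial $\nu$ such that

$$\mathcal N:=\{p\in\mathbb R^5\mid|p|\le1,\ \nu(p)\ge0\}$$

is a compact connected manifold with boundary in the open unit ball, with this fundamental group. Fix rational polygonal loops in its interior that represent the generators.

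Given a word $W$, concatenate these loops and extend the result radially. Polynomial approximation then yields, effectively, a rational polynomial map $\ell:\mathbb R^2\to\mathbb R^5$ that maps the annulus $1\le|\xi|^2\le2$ into the interior of $\mathcal N$ and represents $W$ up to conjugacy. So $W=1$ exactly when this map of the annulus extends continuously over the inner disc with values in $\mathcal N$.

We use the variables

$$x=(\xi,t,\sigma)\in\mathbb R^2\times\mathbb R\times\mathbb C,\qquad(p,\zeta,\tau)\in\mathbb R^5\times\mathbb C\times\mathbb R .$$

Choose $k$ so large that $\tilde\nu:=t^k\nu(p/t^2)$ and $\tilde\ell:=t^k\big(p/t^2-\ell(\xi/t)\big)$ are polynomials. With the $C^2$-function $[r]:=\max(r,0)^3$, put

$$\eta_+:=[t]\,\big[2t^2-|\xi|^2\big]\,\Big([-\tilde\nu]+\big[|\xi|^2-t^2\big]\,|\tilde\ell|^2\Big),\qquad\eta_-:=[-t]\,p_1 .$$

Then $\eta_+\eta_-=0$. For $t>0$, $|p|\le t^2$ and $|\xi/t|^2<2$, we have

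$$\eta_+=0\quad\Longleftrightarrow\quad p/t^2\in\mathcal N,\ \text{ and }\ p/t^2=\ell(\xi/t)\ \text{ if }|\xi/t|>1.\tag{3.1}$$

Define $Y_W(x)$ by $|p|\le t^2$ together with (1.3), using these functions $\eta_\pm$.

To obtain polynomial data, introduce one more index variable $y_r=[r]$ for each of the five brackets above. It is determined by

$$y_r(y_r-r^3)=0,\qquad y_r\ge0,\qquad y_r\ge r^3 .$$

These variables are $C^2$-functions of $(x,p)$, so they do not affect the existence of a substitution. The remaining conditions become

$$|p|^2\le t^4,\qquad|\zeta|^2\le|\sigma|^2,\qquad\tau^2\le(\eta_+^2+\eta_-^2)|\zeta|^2,$$

$$\tau|\sigma|^2=\eta_+\operatorname{Re}(\zeta\sigma^2)+\eta_-\operatorname{Re}(\zeta\bar\sigma^2).$$

Thus $n=5$ and $q=13$.

Each $Y_W(x)$ is the graph of a $C^2$-map over the compact convex set $\{|p|\le t^2,\ |\zeta|\le|\sigma|\}$. The first and second derivatives of this map are bounded uniformly for $|x|\le1$. Writing $p=t^2z$ and $\zeta=\kappa\sigma$, with $|z|,|\kappa|\le1$, shows that $Y_W$ is locally Lipschitz in the Hausdorff metric.

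**Theorem 3.2 (Theorem on undecidability).** *Let $n=5$, $q=13$ and $M[h]=\mathbb R^5$. No algorithm decides, from polynomials $u,v$ with rational coefficients, whether $Y$ has a substitution at $0$.*

*This remains true when $Y$ is known to be locally Lipschitz and each $Y(x)$ is known to be the graph of a $C^2$-map over a nonempty compact convex set, with first and second derivatives bounded locally uniformly in $x$.*

**Proof.** We show that $Y_W$ has a substitution at $0$ if and only if $W=1$. The five auxiliary variables are omitted.

Let $W=1$. There is a smooth, compactly supported map $S$ from $\mathbb R^2$ into the unit ball of $\mathbb R^5$ which agrees with $\ell$ on the annulus and maps the inner disc into $\mathcal N$. Put

$$s(\xi,t):=t^2S(\xi/t)\quad(t>0),\qquad s(\xi,t):=0\quad(t\le0).$$

This map is $C^1$, since its derivatives are $O(t)$. For $z\in\mathbb R^5$ and $\kappa\in\mathbb C$ with $|z|,|\kappa|\le1$, consider the two $C^1$-families

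$$p=t_+^2z,\qquad\zeta=\kappa\bar\sigma,\qquad\tau=\eta_+\operatorname{Re}(\kappa\sigma),$$

$$p=t_-^2z+s(\xi,t),\qquad\zeta=\kappa\sigma,\qquad\tau=\eta_-\operatorname{Re}(\kappa\bar\sigma).$$

Along the first family $\eta_-=0$, because $p=0$ for $t<0$. Along the second $\eta_+=0$, by (3.1). So both consist of selections of $Y_W$. The first covers $Y_W(x)$ for $t\ge0$ and the second for $t\le0$. Together they form a substitution.

Conversely, let a substitution at $0$ be given. As in Example 1.3, expand $\zeta=a\sigma+b\bar\sigma+o(|\sigma|)$, where $a,b$ are continuous in $(\xi,t,z)$. The derivation of (1.4) applies unchanged, with $\eta_\pm$ evaluated at $p(\xi,t,0,z)$.

Fix $\xi=0$ and a small $t<0$. For real $\sigma>0$, take an index representing the point of $Y_W(x)$ with $p=(t^2,0,0,0,0)$ and $\zeta=\sigma$. Let $z_t$ be a cluster point of these indices as $\sigma\downarrow0$. At $(0,t,z_t)$ we have $a+b=1$ and $\eta_-\ne0$. By (1.4), $b=0$ and $a=1$.

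Now let $z^*$ be a cluster point of the $z_t$ as $t\uparrow0$. Then $a(0,0,z^*)=1$, so $a(\xi,t,z^*)\neq0$ for all small $(\xi,t)$. By (1.4), $\eta_+$ vanishes at all these points. Fix a small $t>0$. By (3.1), the continuous map

$$\xi\longmapsto p(t\xi,t,0,z^*)/t^2\qquad(|\xi|^2\le2)$$

takes its values in $\mathcal N$ and agrees with $\ell$ on the annulus. Hence $W=1$. ∎

**Remark.** Each single set $Y_W(x)$ becomes convex after a $C^2$-change of the variable $y$. What is missing from Assumption K is only the regularity of these coordinates in $x$. By Theorem 3.2, once this regularity is dropped, neither Condition J$_{\rm fin}$ nor any other first order sentence computable from the data can characterize the existence of a substitution.

## 4. Concluding remark

Under Assumptions A and K, Condition J describes exactly when a smooth substitution turns a generalized semi-infinite problem into an ordinary one. The resulting problem has the form obtained in [17] under LICQ, with $C^1$-data and finitely many cubes, although the cubes have a higher dimension. For polynomial data this gives a decision procedure, and Theorem 3.2 rules out such a procedure for general index sets.

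The results concern substitutions of class $C^1$ in the sense of Definition 1.1. They do not exclude other reformulations adapted to a particular function $g$. We do not claim that the numbers $3d_0+3$ and $n+q+1$ are minimal. The maps of Theorem 2.9 arise from a limit process, and we do not know whether they can be chosen semialgebraic when the data are.
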